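# Sharp sample size thresholds for eigenvectors of heat kernel matrices on high-dimensional spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the eigenvectors of the heat kernel matrix of $n$ uniform points on the $d$-dimensional sphere recover the spherical harmonics of a fixed degree, as $d\to\infty$. Let $q$ be the second eigenvalue of the heat operator, and assume that $q\le e^{-4}$ and $dq^2/\log d\to\infty$. We find three explicit thresholds $n_1<n_{3/2}<n_2$, each sharp to leading order in $\log n$. Above $n_2$, the eigenvectors with the expected indices are consistent. Between $n_{3/2}$ and $n_2$, consistent eigenvectors exist, but their indices are a power of $n$. Between $n_1$ and $n_{3/2}$, every eigenvector is asymptotically orthogonal to the harmonics, although a spectral window still captures them. Below $n_1$, this window loses them. As $q\to0$, the logarithms of the thresholds are asymptotic to $\frac12$, $1+\frac{\sqrt3}2$ and $\frac32+\sqrt2$ times $dq^2$. The relative rank condition of Stankewitz and Wahl requires $\log n\ge(1+o(1))dq$.

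## 1 Introduction

Kernel principal component analysis and diffusion maps use the leading eigenvectors of a kernel matrix as coordinates for the data. They rely on these vectors being close to the eigenfunctions of the kernel integral operator, evaluated at the sample. Stankewitz and Wahl [SW26] prove such an approximation under a local Weyl law, provided that the sample size dominates a relative rank.

One of their examples is the heat kernel on a sphere of large dimension $d$. Normalize the time $\tau$ so that the coordinate functions have eigenvalue $q=e^{-\tau}$. They show that $n\ge Cd\log n$ observations suffice for this eigenspace if $\tau\ge\log d$, and they point out that the relative rank becomes exponentially large for smaller times. Is this growth an artifact of perturbation theory? If it is not, how many observations are needed, and what happens to the harmonics when there are fewer?

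We show that the same order of sample size works down to $\tau=\frac12\log d$, and that the constant $\frac12$ cannot be lowered. For $\tau\ge4$ with $dq^2\gg\log d$, we determine the logarithm of the required sample size to leading order. Recovery is then lost in three stages. They occur when the number of off-diagonal entries of the normalized kernel matrix that exceed one passes $1$, $\sqrt n$ and $n$.

High-dimensional kernel matrices have mostly been studied for $n$ proportional to $d$ [EK10, CS13, FM19] or to a power of $d$ [Mis22, LY22]. See [FZ26] for recent results on threshold kernels. All our thresholds are superpolynomial in $d$. For exponentially large samples, Biroli and Mézard [BM24] describe the phases of kernel density estimators, building on limit theorems for sums of random exponentials [BBM05]. Our lowest threshold is the counterpart of their glass transition. The two upper thresholds concern individual eigenvectors and, to our knowledge, have not been obtained for kernel matrices.

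Two mechanisms from random matrix theory enter. First, large entries create localized leading eigenvectors, as in heavy-tailed Wigner matrices [Sos04, ABP09]. Second, an extended state can survive among fewer than $\sqrt n$ localized states, and hybridizes with them when there are more. This was proved by Aizenman, Shamis and Warzel [ASW15] for a rank-one perturbation of an i.i.d. diagonal matrix, which is the closest precedent for our phase diagram. Their analysis rests on a scalar characteristic equation. No such equation is available here. Signal and noise are functions of the same points, and changing one large entry changes a whole row.

Section 2 contains the setting and the main results, and Section 3 specializes them to two choices of the time. Section 4 provides the basic probabilistic estimates. Section 5 treats the thresholds $n_2$ and $n_1$, and Section 6 treats $n_{3/2}$. Two remaining proofs are in Section 7.

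## 2 Sample size thresholds for heat kernel matrices

### 2.1 Problem setup

Let $X_1,\dots,X_n$ be independent and uniform on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, and put $u_{ij}=\langle X_i,X_j\rangle$. Let $Y_{r,1},\dots,Y_{r,m_r}$ be a real basis of the spherical harmonics of degree $r-1$, orthonormal for the uniform distribution. By the addition theorem,
$$\sum_jY_{r,j}(x)Y_{r,j}(y)=Z_r(\langle x,y\rangle),\qquad |Z_r|\le Z_r(1)=m_r .$$
The heat kernel is $f(\langle x,y\rangle)$, where
$$f=\sum_{r\ge1}\mu_rZ_r,\qquad \mu_r=e^{-\tau(r-1)(r+d-2)/d}.$$
We write $q=\mu_2=e^{-\tau}$ and $\sigma^2=dq^2$, and note that $\mu_{r+1}\le q\mu_r$. The time $t$ of [SW26] refers to the sphere of volume one. If $R_d$ is its radius, then $\tau=td/R_d^2=(2\pi e+o(1))t$.

**Assumption 1** (Large $d$ regime). The index $r\ge1$ is fixed, $d\to\infty$, and $\tau=\tau(d)$ satisfies $\tau\ge4$ and $\sigma^2/\log d\to\infty$.

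The kernel matrix $K=(f(u_{ij})/n)_{i,j}$ has eigenvalues $\widehat\lambda_1\ge\dots\ge\widehat\lambda_n$ and orthonormal eigenvectors $\widehat v_j$. Removing its constant diagonal gives a matrix $A$ with the same eigenvectors and with eigenvalues
$$\alpha_j=\widehat\lambda_j-f(1)/n .$$
The indices that belong to $\mu_r$ in the population ordering form the set $I_r=\{j:\sum_{s<r}m_s<j\le\sum_{s\le r}m_s\}$.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Let $\mathbf Y_r=(n^{-1/2}Y_{r,j}(X_i))_{i,j}$. Each of its rows has squared norm $m_r/n$. For an index set $J$, put $\widehat V_J=(\widehat v_j)_{j\in J}$ and
$$o_r(J)=\frac{\|\widehat V_J^\top\mathbf Y_r\|_2^2}{m_r},\qquad 
\operatorname{err}_r(J)=\inf_{O\in O(m_r)}\frac{\|\widehat V_JO-\mathbf Y_r\|_2}{\sqrt{m_r}},$$
where the second definition requires $|J|=m_r$. The overlap $o_r$ is a probability measure on $\{1,\dots,n\}$, and $\operatorname{err}_r(I_r)$ is the loss bounded in [SW26]. Expanding the square gives
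$$2-2\sqrt{o_r(J)}\le\operatorname{err}_r(J)^2\le2 .$$

### 2.2 The three thresholds

Define $\psi(u)=-\frac12\log(1-u^2)$ and
$$\varphi(u)=\min_{|w-\tau|\le1}\Big\{\frac{(w-\tau)^2}{4\tau}-\frac12\log\big(1-2ue^{-w}+e^{-2w}\big)\Big\},\qquad u\in[-1,1].$$
The function $\psi$ is the large deviation rate of an inner product. The function $\varphi$ describes the kernel, by the following lemma, which is proved in Section 7.

**Lemma 2.1** (Heat kernel asymptotics). *For large $d$, uniformly in $4\le\tau\le\log d$ and $u\in[-1,1]$,*
$$f^{(k)}(u)\asymp(dq)^ke^{d\varphi(u)},\qquad k=0,1,2.$$
*The function $\varphi$ is smooth and concave, with $\varphi'\asymp q$, $\varphi(q)=\psi(q)$ and $\varphi'(q)=\psi'(q)$. If $q\to0$, then $\varphi'=(1+o(1))q$ uniformly.*

**Definition 2.2** (Thresholds). For $\theta\in\{1,\frac32,2\}$, let $u_\theta$ be the solution in $[q,1)$ of $\psi(u)=\theta\varphi(u)$, and set $n_\theta=e^{d\varphi(u_\theta)}$.

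The solution exists and is unique by the proof of Lemma 4.1. If $q\to0$, then Lemma 2.1 gives $\varphi(qx)/q^2\to x-\frac12$, while $\psi(qx)/q^2\to x^2/2$. Hence
$$\frac{\log n_\theta}{dq^2}\longrightarrow\theta-\frac12+\sqrt{\theta(\theta-1)}\qquad\text{as }q\to0.\tag{2.1}$$

The thresholds can be read off from the expected number of large entries,
$$M=n^2\,\mathbb P(K_{12}\ge1).$$
At $n=n_\theta$ we have $M=n^{2-\theta+o(1)}$.

### 2.3 Main results

**Theorem 2.3** (Leading eigenvectors). *Let Assumption 1 hold and let $\varepsilon>0$. There is $c=c(r,\varepsilon)>0$ such that the following holds with probability tending to one.*

*(i) If $n\ge n_2^{1+\varepsilon}$, then $\operatorname{err}_r(I_r)\le n^{-c}$ and $\max_{j\in I_r}|\alpha_j/\mu_r-1|\le n^{-c}$.*

*(ii) If $d^{r-1+\varepsilon}\le n\le n_2^{1-\varepsilon}$, then $o_r(I_r)\le n^{-c}$. In particular, $\operatorname{err}_r(I_r)$ tends to its maximal value $\sqrt2$.*

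The second theorem allows the eigenvectors to be chosen freely. Let
$$\mathcal W_r=\{j:|\alpha_j-\mu_r|\le\mu_r/2\}.$$

**Theorem 2.4** (Arbitrary eigenvectors). *Let Assumption 1 hold and let $\varepsilon>0$. There is $c=c(r,\varepsilon)>0$ such that the following holds with probability tending to one.*

*(i) If $n\ge n_{3/2}^{1+\varepsilon}$, then some set $J\subset\mathcal W_r$ with $|J|=m_r$ satisfies $\operatorname{err}_r(J)\le n^{-c}$. If also $n\le n_2^{1-\varepsilon}$, then $M\ge n^c$ and $j=Mn^{o(1)}$ for all $j\in J$.*

*(ii) If $n_1^{1+\varepsilon}\le n\le n_{3/2}^{1-\varepsilon}$, then $o_r(J)\le n^{-c}$ simultaneously for all sets $J$ with $|J|\le n^c$. In particular, $\min_{|J|=m_r}\operatorname{err}_r(J)\to\sqrt2$.*

*(iii) If $n\ge n_1^{1+\varepsilon}$, then $o_r(\mathcal W_r)\ge1-n^{-c}$. If $d^\varepsilon\le n\le n_1^{1-\varepsilon}$, then $o_r(\mathcal W_r)\le n^{-c}$.*

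For comparison, the relative rank of [SW26] is
$$\mathbf r_r=\sum_{s\ne r}\frac{m_s\mu_s}{|\mu_s-\mu_r|}+\frac{m_r\mu_r}{g_r},$$
where $g_r$ is the spectral gap. Under Assumption 1 we have $g_r\asymp\mu_r$, and the terms with $s<r$ are negligible. Thus $\mathbf r_r\asymp f(1)/\mu_r$ and $\log\mathbf r_r\sim d\varphi(1)$.

In the range of Theorem 2.3(i), it follows that $\widehat\lambda_j/\mu_r\to1$ on $I_r$ exactly when $\mathbf r_r/n\to0$. So the relative rank is the right quantity for the uncorrected eigenvalues. For the eigenvectors, $\varphi(1)$ has to be replaced by $\varphi(u_2)$, where $u_2\le5q$.

The lower bounds concern the eigenvectors of $K$, and not all estimators. Indeed, Lemma 4.3(b) shows that capping the entries restores consistency of the block $I_r$ for $n\ge n_1^{1+\varepsilon}$. We do not treat the critical windows $n=n_\theta^{1+o(1)}$, times $\tau<4$, or the range $1<\sigma^2=O(\log d)$.

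## 3 Two examples

### 3.1 Example 1: Fixed time

Every fixed $t\ge1/4$ satisfies Assumption 1 for large $d$. The three thresholds are then exponential in $d$, with rates $\varphi(u_\theta)$. The exponential dependence on $d$ noted in [SW26] is therefore a property of the kernel matrix itself. Its true rate $\varphi(u_2)\le5q^2$ is strictly smaller than the rate $\varphi(1)\asymp q$ of the relative rank.

### 3.2 Example 2: Logarithmic time

**Corollary 3.1** (The coordinate functions). *Let $\tau=b\log d$ with $b$ fixed, and let $\varepsilon>0$. The following limits hold in probability as $d\to\infty$.*

*(i) If $\frac12\le b\le1$ and $n/(d\log n)\to\infty$, then $\operatorname{err}_2(I_2)\to0$.*

*(ii) If $0<b<\frac12$, then*
$$\operatorname{err}_2(I_2)\to\begin{cases}0,&\log n\ge(\frac32+\sqrt2+\varepsilon)\,d^{1-2b},\\[2pt] \sqrt2,&(1+\varepsilon)\log d\le\log n\le(\frac32+\sqrt2-\varepsilon)\,d^{1-2b}.\end{cases}$$

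Part (ii) follows from Theorem 2.3 and (2.1). Part (i) is a linearization argument in the spirit of [EK10], given in Section 7. For $\frac12\le b<1$, nearly linear sample sizes thus suffice although $\log\mathbf r_2\sim d^{1-b}$.

## 4 Probabilistic estimates

In Sections 4–6, Assumption 1 holds, $d$ is large, and $\mu=\mu_r$. We may assume that $\varepsilon$ is small. Constants may depend on $r$, $\varepsilon$ and the fixed parameters introduced below, except that constants multiplying $\kappa$ or $\gamma$ in an exponent are absolute.

An event holds *with overwhelming probability* if, for every $a$, it has probability at least $1-n^{-a}$ for large $d$. We write $x\prec y$ if $x\le(d\log n)^Cy$ for some constant $C$. In particular, $m_r\prec1$ and $\mu^{-1}\prec1$. For $n\ge n_1$, the factor $(d\log n)^C$ is $n^{o(1)}$.

### 4.1 Tails of the entries

The variable $U=u_{12}$ has density $\varrho(u)=c_d(1-u^2)^{d/2-1}$ with $c_d\asymp\sqrt d$. We use the standard cap estimates
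$$\mathbb P(U\ge u)\le e^{-d\psi(u)}\quad(0\le u<1),\qquad \mathbb P(U\ge u)\ge\frac{c\,e^{-d\psi(u)}}{1+\sqrt d\,u}\quad(0\le u\le\tfrac12).\tag{4.1}$$
By rotation invariance, the variables $u_{ij}$, $i<j$, are pairwise independent.

Define $\Psi$ by $\Psi(d\varphi(u))=d\psi(u)$ for $u\in[0,1)$, and set $\Psi=\infty$ on $[d\varphi(1),\infty)$. With $\ell_\theta=\log n_\theta$, we have $\Psi(\ell_\theta)=\theta\ell_\theta$. Lemma 2.1 and (4.1) give
$$\mathbb P\big(f(U)\ge Ce^\ell\big)\le e^{-\Psi(\ell)}.\tag{4.2}$$

**Lemma 4.1** (Tail exponents).

*(i) We have $\sigma^2/2\le\ell_1\le\ell_2\le5\sigma^2$ and $\Psi(\ell)\ge\ell+c(\ell-\ell_1)^2/\sigma^2$.*

*(ii) If $\ell\ge(1+\varepsilon)\ell_\theta$, then $\Psi(\ell)\ge(\theta+c)\ell$. If $\ell_1\le\ell\le(1-\varepsilon)\ell_\theta$, then $\Psi(\ell)\le(\theta-c)\ell$. Here $c=c(\varepsilon)>0$.*

*(iii) If $u\ge0$ and $d\varphi(u)\le(1+2\varepsilon)\ell_2$, then $u\le6q$ and $\Psi'(d\varphi(u))\le C$, with $C$ absolute.*

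*Proof.* Since $\psi''\ge1$ and $\varphi$ is concave with $\varphi'\asymp q$, we have $\Psi''\ge c/\sigma^2$. Moreover, $\Psi(\ell_1)=\ell_1=d\psi(q)\ge\sigma^2/2$ and $\Psi'(\ell_1)=1$. This gives the quadratic bound.

The function $\ell\Psi'-\Psi$ vanishes at $\ell_1$ and has derivative $\ell\Psi''\ge c$ beyond it. Hence
$$(\Psi/\ell)'\ge c(\ell-\ell_1)/\ell^2,\qquad \ell_1\le\ell<d\varphi(1).$$
So $\Psi/\ell$ increases strictly from $1$ to $\infty$, which justifies Definition 2.2. Integration gives (ii).

The common tangent at $q$ gives $\varphi(u)\le\psi'(q)u$. Hence $u_2^2/2\le2\psi'(q)u_2$, so that $u_2\le4\psi'(q)\le5q$ and $\ell_2\le5\sigma^2$. Part (iii) follows from $\varphi'\asymp q$ and $\Psi'=\psi'/\varphi'$. ∎

In particular, for $n_1\le n\le n_2$,
$$c(\log n)^{-1/2}\,n^2e^{-\Psi(\log n)}\le M\le Cn^2e^{-\Psi(\log n)}.\tag{4.3}$$

### 4.2 A norm bound

For a bounded function $g$ on $[-1,1]$, let $L_g$ be the integral operator with kernel $g(\langle x,y\rangle)$. Schur's test gives $\|L_g\|\le\mathbb E|g(U)|$. Put
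$$b_g(x)=\big(g(\langle x,X_i\rangle)/n\big)_{i\le n},\qquad\Delta(g)=\|L_g\|+\sqrt{\frac{\mathbb Eg(U)^2\log n}n}+\frac{\sup|g|\,\log n}n .$$
We write $\mathbb E_x$ for integration over a uniform point $x$ with the sample fixed. The next lemma combines decoupling with matrix concentration, an approach also used for kernel matrices in [KRM25].

**Lemma 4.2** (Norms of kernel matrices). *For every $a>0$, with probability at least $1-n^{-a}$,*
$$n\|\mathbb E_xb_g(x)b_g(x)^\top\|\le C_a\Delta(g)^2,\qquad\big\|\big(g(u_{ij})\mathbf 1_{i\ne j}/n\big)_{i,j}\big\|\le C_a\Delta(g).$$

*Proof.* We use Rudelson's inequality [Rud99] in the dimension-free form of [Oli10]. If $\xi_1,\dots,\xi_n$ are i.i.d. in a Hilbert space and $\|\xi_i\|\le s$, then with probability at least $1-n^{-a}$,
$$\Big\|\sum_i\xi_i\otimes\xi_i\Big\|\le C_a\big(n\|\mathbb E\,\xi_1\otimes\xi_1\|+s^2\log n\big).$$
The functions $\xi_i=g(\langle\cdot,X_i\rangle)$ have squared $L^2$ norm $\mathbb Eg(U)^2$, second moment operator $L_g^2$, and Gram matrix $n^2\mathbb E_xb_gb_g^\top$. This gives the first bound.

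For the second, let $(X_j')$ be an independent copy of the sample. By [dlPM95], Banach space valued functions $F_{ij}$ satisfy
$$\mathbb P\Big(\Big\|\sum_{i\ne j}F_{ij}(X_i,X_j)\Big\|\ge s\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{i\ne j}F_{ij}(X_i,X'_j)\Big\|\ge s\Big).$$
The diagonal contributes at most $\sup|g|/n$, so it suffices to bound the matrix with columns $b_g(X_j')$. By Bernstein's inequality, all columns have squared norm at most $s^2=C_a\Delta(g)^2/\log n$ with the required probability. Conditionally on the original sample, apply Rudelson's inequality to $b_g(X_j')\mathbf 1\{\|b_g(X_j')\|\le s\}$, and use the first bound. ∎

### 4.3 The capped matrix

Suppose that $n\ge n_1^{1+\varepsilon}$. Fix a small $\kappa>0$ and set
$$T=n^{1-\kappa},\qquad h=\min(f,T),\qquad B=\big(h(u_{ij})\mathbf 1_{i\ne j}/n\big)_{i,j},\qquad\delta=\kappa/20 .$$
By Lemma 2.1, $\log h$ is $Cdq$-Lipschitz.

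Call a pair $\{i,j\}$ *heavy* if $f(u_{ij})\ge T/2$, and let $p$ be the probability of this event. Let $\deg j$ be the number of heavy pairs containing $j$. Put $S=\{j:\deg j\ge1\}$, and write $\mathbf 1_S$ for the corresponding coordinate projection. Summing (4.2) over dyadic levels and using Lemma 4.1(ii), we obtain, for all sufficiently small $\kappa$,
$$\mathbb E[f(U);\,f(U)\ge T/2]\le n^{-3\kappa},\qquad np\le n^{-\kappa}.\tag{4.4}$$
If $n\le n_2$, then (4.3) and Lemma 4.1(iii) also give
$$n^2p\le Mn^{C\kappa}.\tag{4.5}$$

**Lemma 4.3** (Structure of the capped matrix). *There are a constant $\beta\in(0,\delta]$ and a function $f_0$ with $|f_0|\le n^\delta$ such that, with $B_0=(f_0(u_{ij})/n)_{i,j}$, the following holds with overwhelming probability.*

*(a) The entries of $B$ lie in $[0,n^{-\kappa}]$, its row sums are at most $2$, and $\|B-B_0\|\prec n^{-\beta}$.*

*(b) The eigenvalues of $B$ with indices in $I_r$ are at distance $\prec n^{-\beta}$ from $\mu$. All others are at distance greater than $\mu/2$. The spectral projection $Q$ of this block satisfies*
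$$\|Q-\mathbf Y_r\mathbf Y_r^\top\|+\|\mathbf Y_r^\top\mathbf Y_r-\mathrm{Id}\|+\|(B-\mu)\mathbf Y_r\|\prec n^{-\beta}.$$

*(c) With $k=\lceil1/\beta\rceil$, every column of $B^k$ has norm $\prec n^{\delta-1/2}$.*

*(d) We have $\max_j\deg j\le D:=\lfloor\log d\rfloor$, $|S|\prec1+n^2p$ and $\|\mathbf 1_SB\|\prec n^{-\beta}$.*

*(e) We have $\|\mathbb E_xb_hb_h^\top\|\prec n^{-1}$ and $\|\mathbb E_xb_{h-f_0}b_{h-f_0}^\top\|\prec n^{-1-2\beta}$.*

*Proof.* Let $x=\delta q^2/10$ and $m=\lfloor\delta\log n/(2\log(1/x))\rfloor$, so that $m\to\infty$. Put $f_0=\sum_{s\le m+1}\mu_sZ_s$. Since $\log n\ge\sigma^2/2$,
$$|f_0|\le N:=\sum_{s\le m+1}m_s\le\binom{d+1+m}m\le x^{-m}(1-x)^{-(d+2)}\le n^\delta .$$
Since $\log(1/x)\le C\tau$, we have $\mu_{m+2}\le q^{m+1}\le n^{-\beta}$ for some constant $\beta\in(0,\delta]$.

By (4.4), $\|L_{h-f_0}\|\le n^{-\beta}+n^{-3\kappa}$. Also $\mathbb Eh(U)\le1$ and $\mathbb Eh(U)^2\le T$. Hence $\Delta(h-f_0)\prec n^{-\beta}$ and $\Delta(h)\prec1$. Lemma 4.2 gives (e) and the norm bound in (a). The row sums are bounded by Bernstein's inequality.

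Let $\mathbf Y=(\mathbf Y_1,\dots,\mathbf Y_{m+1})$. Hoeffding's inequality, applied to each entry, gives $\|\mathbf Y^\top\mathbf Y-\mathrm{Id}\|\prec N^2n^{-1/2}\le n^{-\beta}$. Replacing $\mathbf Y$ by its polar factor therefore changes $B_0=\sum_{s\le m+1}\mu_s\mathbf Y_s\mathbf Y_s^\top$ by $\prec n^{-\beta}$ in norm. Part (b) follows from the Weyl and Davis–Kahan inequalities.

For (c), use
$$B^k=(B-B_0)^k+\sum_{l<k}(B-B_0)^{k-1-l}B_0B^l .$$
The first term has norm $\prec n^{-1}$. The columns of $B^l$ have $\ell^1$ norm at most $2^l$, and $B_0$ maps $\ell^1$ to $\ell^2$ with norm at most $n^{\delta-1/2}$.

For (d), we have $\mathbb P(\deg j\ge D)\le(np)^D\le n^{-\kappa D}$. The probability that there are $l$ disjoint heavy pairs is at most $(n^2p)^l/l!$. This is at most $e^{-\log^2n}$ for $l=\lceil e^2n^2p+\log^2n\rceil$. A maximal family of disjoint heavy pairs then shows that $|S|\le2l(D+1)$. Finally, $\|\mathbf 1_SB_0\|_2\le n^\delta\sqrt{|S|/n}\prec n^{\delta-\kappa/2}$. ∎

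We will pass from projections to the loss as follows. On the event in (b),
$$\|\widehat V_J\widehat V_J^\top-Q\|\prec n^{-\beta}\quad\Longrightarrow\quad|J|=m_r\ \text{ and }\ \operatorname{err}_r(J)\prec n^{-\beta}.\tag{4.6}$$
Indeed, projections at distance less than one have the same rank, and one may take for $O$ the polar factor of $\widehat V_J^\top\mathbf Y_r$.

## 5 Proofs for the outer thresholds

**Proof of Theorem 2.3(i).** For small $\kappa$, (4.2) and Lemma 4.1(ii) give $n^2p\to0$. Thus $A=B$ with probability tending to one. Apply Lemma 4.3(b) and (4.6). ∎

**Proof of Theorem 2.3(ii).** For a small $\gamma>0$, set
$$\ell(\gamma)=\begin{cases}(1+\gamma)\log n,&n\ge n_1,\\ \Psi^{-1}((1+\gamma)\log n),&n<n_1.\end{cases}$$
Write $\ell'=\ell(\gamma)=d\varphi(u')$ and $\ell''=\ell(2\gamma)=d\varphi(u'')$. By Lemma 4.1,
$$\ell''\le\ell_2,\qquad e^{\ell''-\ell'}\ge n^{c\gamma},\qquad\mathbb P(U>u')\le n^{-1-\gamma}.$$

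We claim that $\mathbb E[f(U);U\le u']\le e^{\ell'}/n$. This is clear if $\ell'\ge\log n$. Otherwise $n<n_1$ and $u'<q$. Since $f$ is increasing and $\varphi-\psi$ increases on $[0,q]$, the expectation is then at most
$$C(1+\sqrt d\,u')\,e^{\ell'-\Psi(\ell')}\le C\sqrt{\log n}\;e^{\ell'}n^{-1-\gamma}.$$

Let $B'$ be obtained from $A$ by deleting the entries with $u_{ij}>u'$, and let $S'$ be the set of affected rows. By Markov's inequality for $|S'|$ and Bernstein's inequality for the row sums, with probability tending to one,
$$|S'|\le n^{1-\gamma/2},\qquad\|B'\|\le b:=Ce^{\ell'}\log n/n .$$
For $J_s=\{j:\alpha_j\ge s\}$ with $s>0$, the eigenvector equations outside $S'$ show that $\|\mathbf 1_{S'^c}\widehat V_{J_s}\|\le b/s$. All rows of $\mathbf Y_r$ have the same norm, so
$$\sqrt{o_r(J_s)}\le n^{-\gamma/4}+b/s .\tag{5.1}$$

Let $N''=\binom n2\mathbb P(U\ge u'')$. If $n<n_1$, then (4.1) gives $N''\ge n^{1-3\gamma}$. If $n\ge n_1$, then Lemma 4.1 and (4.3) give $N''\ge Mn^{-C\gamma}$ and $M\ge n^{c(\varepsilon)}$. In both cases $N''/\max I_r\to\infty$ for small $\gamma$, because $\max I_r\le Cd^{r-1}$.

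By pairwise independence, the number of pairs with $u_{ij}\ge u''$ is $(1+o(1))N''$ in probability. In expectation, at most $2n^{-\gamma}N''$ of them meet another pair with inner product above $u'$. So, with probability tending to one, at least $N''/2$ do not.

On the endpoints of these pairs, $A$ is a principal submatrix of $B'$ plus a direct sum of $2\times2$ blocks. Each block has an eigenvalue at least $f(u'')/n$. Since $b=o(f(u'')/n)$, Weyl's inequality and interlacing give
$$\alpha_j\ge ce^{\ell''}/n\qquad\text{for all }j\le N''/2.\tag{5.2}$$
Now apply (5.1) with $s=ce^{\ell''}/n$. ∎

**Proof of Theorem 2.4(iii).** Let $n\ge n_1^{1+\varepsilon}$ and $\widetilde{\mathbf Y}=\mathbf 1_{S^c}\mathbf Y_r$. Then $A\widetilde{\mathbf Y}=B\widetilde{\mathbf Y}$. On the event of Lemma 4.3, we have $\|\widetilde{\mathbf Y}-\mathbf Y_r\|_2\prec n^{-\kappa/2}$ and hence $\|(A-\mu)\widetilde{\mathbf Y}\|_2\prec n^{-\beta}$. Therefore
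$$\sum_{j\notin\mathcal W_r}\|\mathbf Y_r^\top\widehat v_j\|^2\prec n^{-2\beta}.\tag{5.3}$$

Now let $d^\varepsilon\le n\le n_1^{1-\varepsilon}$. The derivation of (5.1) still applies. For small $\gamma$ we have $\ell'\le\Psi(\ell')\le(1-\varepsilon/2)\ell_1$, and Lemma 4.1(i) gives
$$\ell'-\log n\le\gamma\log n-c\varepsilon^2\sigma^2\le-c'\sigma^2 .$$
Since $\log d=o(\sigma^2)$ and $\log n\le5\sigma^2$, it follows that $b/\mu\le n^{-c}$. Apply (5.1) with $s=\mu/2$. ∎

## 6 Proofs for the resonance threshold

For a pair of sample points, we use the coordinates $x$ and
$$x(u)=ux+\sqrt{1-u^2}\,\omega .$$
Here $(x,\omega)$ is a uniform orthonormal pair, and $u$ is independent of it with density $\varrho$. For each fixed $u$, the point $x(u)$ is uniform. We write $\mathsf J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

### 6.1 Survival of the eigenspace

**Proof of Theorem 2.4(i).** By Theorem 2.3(i), we may assume that $n\le n_2^{1+\varepsilon}$. By Lemma 4.1(ii), we can choose $\kappa$ so small that $n^2p\le n^{1/2-\kappa}$. We compare the resolvents of $A$ and $B$ on a contour of length $\prec n^{-1/2}$.

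*Step 1: The resolvent of $B$.* Let $\Omega$ be the event in Lemma 4.3(a)–(c), and let $E_1\ge\dots\ge E_{m_r}$ be the eigenvalues of $B$ with indices in $I_r$. Let $\mathcal D\subset\mathbb C$ be the union of the closed axis-parallel squares with centers $E_a$ and side $2n^{-1/2}$. Put $z_a=E_a+in^{-1/2}\in\partial\mathcal D$.

On $\Omega$, the resolvent $R(z)=(z-B)^{-1}$ has norm at most $\sqrt n$ on $\partial\mathcal D$. Expand it in two ways:
$$R=\sum_{l<k}z^{-l-1}B^l+z^{-k}RB^k=\sum_{l<2k}z^{-l-1}B^l+z^{-2k}B^kRB^k .$$
With $\bar B=\sum_{l=1}^{2k-1}B^l$, Lemma 4.3(c) gives, for $z\in\partial\mathcal D$ and all $i,j$,
$$\|R(z)_{\cdot i}\|\prec n^\delta,\qquad|R(z)_{ij}-z^{-1}\mathbf 1_{i=j}|\prec\bar B_{ij}+n^{2\delta-1/2}.\tag{6.1}$$
By Lemma 4.3(a), $\bar B_{ij}\le Cn^{-\kappa}$.

Call $e=\{i,j\}$ *active* if $s_e=A_{ij}-B_{ij}>0$, and let $\mathbf 1_e$ be the indicator of this event. For an active pair, define
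$$\mathsf T_e(z)=\big(s_e^{-1}\mathsf J-R_{ee}(z)\big)^{-1},\qquad\Theta_e=\sum_{a=1}^{m_r}\min\big(n,\|\mathsf T_e(z_a)\|\big).$$
Here $R_{ee}$ is the $2\times2$ principal submatrix, and the norm is infinite if the inverse does not exist. Set $\Theta_e=0$ if $e$ is not active or $\Omega$ fails.

*Step 2: Averaging over one inner product.* Take $e=\{1,2\}$, write $X_1=x$ and $X_2=x(u)$, and fix everything except $u$. Let $\mathcal V$ be the interval of those $u$ for which $s_e\in[\mu/2,2\mu]$. By Lemmas 2.1 and 4.1(iii), it lies in $[0,6q]$ and has length $\asymp1/(dq)$. Hence $\varrho$ and all entries of $B$ vary by bounded factors on $\mathcal V$.

By (6.1), $R_{ee}(z_a)=\mu^{-1}(\mathrm{Id}+o(1))$. So $\Theta_e\le3m_r$ for $u\notin\mathcal V$. For $u\in\mathcal V$, the determinant of $s_e^{-1}\mathsf J-R_{ee}(z_a)$ equals
$$-\lambda(u)\big(s_e^{-1}-R_{12}+\sqrt{R_{11}R_{22}}\big),\qquad\text{where }\lambda(u)=s_e^{-1}-R_{12}-\sqrt{R_{11}R_{22}},$$
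with the principal square root. The factor in parentheses has modulus $\asymp\mu^{-1}$. Therefore $\|\mathsf T_e(z_a)\|\le C/|\lambda(u)|$.

Suppose that $u,\tilde u\in\mathcal V$ both give configurations in $\Omega$. Only the second row and column of $B$ change, and they have norm at most $\sqrt2\,n^{-\kappa/2}$. Hence
$$|z_a(u)-z_a(\tilde u)|\le\|B(u)-B(\tilde u)\|\prec n^{-\kappa/2}|u-\tilde u|.$$
By the resolvent identity and (6.1), the entries of $R_{ee}(z_a)$ change by $\prec n^{2\delta-\kappa/2}|u-\tilde u|$. On the other hand, $|\partial_us_e^{-1}|\ge cdq/\mu\ge2$. Thus $|\lambda(u)-\lambda(\tilde u)|\ge|u-\tilde u|$, and consequently $\int_{\mathcal V}\Theta_e\,du\le Cm_r\log n$.

We conclude that
$$\mathbb E[\Theta_eZ]\prec\mathbb E[\mathbf 1_eZ]\tag{6.2}$$
for every $Z\ge0$ that varies by at most a bounded factor as $u$ ranges over $\mathcal V$.

*Step 3: Interaction between pairs.* Let $e'=\{3,4\}$. Let $B^\circ$ be the submatrix of $B$ on $\{5,\dots,n\}$, let $\Omega^\circ$ be the event that its row sums are at most $2$, and put $b_i=(B_{ij})_{j\ge5}$. Then (6.2) applies to
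$$Z=\mathbf 1_{e'}\mathbf 1_{\Omega^\circ}\sum_{i\in e,\,j\in e'}\Big(B_{ij}+\sum_{l=0}^{2k}b_i^\top(B^\circ)^lb_j\Big).$$
Every walk from $e$ to $e'$ contains a segment from $e$ to $e'$ whose interior avoids $e\cup e'$. On $\Omega$, the parts before and after this segment have bounded total weight. Hence $\bar B_{ee'}:=\sum_{i\in e,j\in e'}\bar B_{ij}$ satisfies $\mathbf 1_{e'}\bar B_{ee'}\le CZ$ on $\Omega$.

Condition on $X_5,\dots,X_n$ and on both pairs being active. For $i\in e$ and $j\in e'$, the points $X_i$ and $X_j$ remain independent and uniform. Since $\mathbb Eh(U)\le1$, we get $\mathbb E[\mathbf 1_eZ]\le Cp^2/n$.

The expected number of intersecting active pairs is at most $n^3p^2\le n^{-2\kappa}$. By (6.2) and Markov's inequality, with probability tending to one, the active pairs are disjoint and
$$\sum_e\Theta_e\le n^{1/2-\kappa/2},\qquad\sum_{e\ne e'\text{ active}}\Theta_e\bar B_{ee'}\le n^{-\kappa}.\tag{6.3}$$

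*Step 4: Comparison of the projections.* We work on this event intersected with $\Omega$. By (6.3), $\|\mathsf T_e(z_a)\|\le\Theta_e$. Each $z\in\partial\mathcal D$ is within $3n^{-1/2}$ of some $z_a$, and then $\|R_{ee}(z)-R_{ee}(z_a)\|\prec n^{2\delta-1/2}$ by (6.1). A Neumann series gives $\|\mathsf T_e(z)\|\le2\Theta_e$.

Let $P$ be the set of endpoints of active pairs, and let $\mathsf T=\bigoplus_e\mathsf T_e(z)$. Let $R'$ be $R_{PP}$ with the blocks $R_{ee}$ removed. By (6.1) and (6.3),
$$\|\mathsf TR'\|_{\ell^1\to\ell^1}\prec n^{-\kappa}+n^{2\delta-\kappa/2}.$$
Hence the matrix
$$\mathcal T=\Big(\bigoplus_es_e^{-1}\mathsf J-R_{PP}\Big)^{-1}=(\mathrm{Id}-\mathsf TR')^{-1}\mathsf T$$
exists, and $\sum_{i,j}|\mathcal T_{ij}|\le Cn^{1/2-\kappa/2}$. By the Woodbury identity, $z-A$ is invertible and
$$\|(z-A)^{-1}-R(z)\|=\|R_{\cdot P}\,\mathcal T\,R_{P\cdot}\|\prec n^{2\delta+1/2-\kappa/2}.$$
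The contour $\partial\mathcal D$ has length at most $8m_rn^{-1/2}$. Integrating, we find that $J=\{j:\alpha_j\in\mathcal D\}$ satisfies
$$\|\widehat V_J\widehat V_J^\top-Q\|\prec n^{2\delta-\kappa/2}\le n^{-\beta}.$$
The first assertion follows from (4.6).

*Step 5: The indices.* Let $n\le n_2^{1-\varepsilon}$ and $j\in\mathcal W_r$. In Section 5 we saw that $M\ge n^c$. By (5.2), at least $Mn^{-C\gamma}$ eigenvalues of $A$ exceed $2$, so $j\ge Mn^{-C\gamma}$. Since $A-B$ has rank at most $|S|$, Lemma 4.3 and (4.5) give $j\le|S|+\max I_r\prec Mn^{C\kappa}$. Both bounds hold for arbitrarily small $\gamma$ and $\kappa$. ∎

### 6.2 A Wegner estimate

For the converse, we first show that the eigenvalues near $\mu$ do not cluster. The proof uses Wegner's integration by parts [Weg81], with weights that do not depend on the integration variable as in [CGK09]. Since the entries cannot be varied independently, we move each point along a vector field that multiplies all large entries in its row by the same factor.

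**Proposition 6.1** (Local eigenvalue counts). *Let $n_1^{1+\varepsilon}\le n\le n_{3/2}^{1-\varepsilon}$ and $\gamma>0$. With overwhelming probability, every interval of length $1/M$ in $[\mu/3,2\mu]$ contains at most $n^\gamma$ eigenvalues of $A$.*

*Proof.* *Step 1: The vector fields.* The squared distance of a uniform point from a $D$-dimensional subspace has distribution $\mathrm{Beta}(\frac{d+1-D}2,\frac D2)$. So the distance is less than $1/d$ with probability at most $(d+1)^Dd^{-(d+1-D)}$. Since $\log n\le5\sigma^2\le d/100$, a union bound shows that, with overwhelming probability, every sample point has distance at least $1/d$ from the span of any $D$ others. Let $\Omega$ now denote the intersection of this event with that of Lemma 4.3.

Fix $j$ and a smooth function $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,\frac12]$ and equals one on $[1,\infty)$. For $i\ne j$, put
$$\zeta_i=X_i-u_{ij}X_j,\qquad\chi_i=\chi(f(u_{ij})/T),\qquad\nu_i=f(u_{ij})/f'(u_{ij}).$$
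Let $\mathcal G$ be the Gram matrix of the $\zeta_i$, and let $W=\operatorname{diag}(\chi_i)$. With $\vartheta(x)=1/\max(x,d^{-3})$, define
$$\Gamma=W\mathcal GW+\mathrm{Id}-W^2,\qquad a=\vartheta(\Gamma)W\nu,\qquad\xi_j=\sum_{i\ne j}\chi_ia_i\zeta_i .$$
As a function of $X_j$, this is a tangent vector field, and it vanishes if $j\notin S$.

By Lemma 2.1, $f/f'$ and its derivative are bounded, and $\chi_i$ is $Cd$-Lipschitz in $u_{ij}$. A scalar Lipschitz function acts on symmetric matrices as a Lipschitz map for the Hilbert–Schmidt norm, with the same constant. Hence $\xi_j$ is Lipschitz, and almost everywhere
$$\|\xi_j\|+|\operatorname{div}\xi_j|\le(d\deg j)^C.\tag{6.4}$$

On $\Omega$, the restriction of $\mathcal G$ to $\{i:\chi_i>0\}$ has smallest eigenvalue at least $1/(Dd^2)$. Thus $\Gamma\succeq d^{-3}\mathrm{Id}$ and $\Gamma a=W\nu$. If $\chi_i=1$, the $i$-th equation of this system reads $\langle\xi_j,X_i\rangle=\nu_i$.

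Let $\partial_j$ denote differentiation in $X_j$ along $\xi_j$. We have shown that $\partial_jA_{ij}=A_{ij}$ whenever $f(u_{ij})\ge T$. For the other entries $A_{ij}=B_{ij}$, so on $\Omega$,
$$|\partial_jA_{ij}-A_{ij}|\prec B_{ij}\qquad\text{for all }i\ne j.\tag{6.5}$$

*Step 2: Integration by parts.* By Lemma 4.1(ii), $M\ge\sqrt n$. Fix $E\in[\mu/3,2\mu]$. Let $F$ be smooth with $F(0)=0$, such that $F'$ is unimodal and
$$\mathbf 1_{[E-1/M,\,E+1/M]}\le F'\le\mathbf 1_{[E-2/M,\,E+2/M]}.$$
Let $A^{(j)}$ be $A$ without its $j$-th row and column. Put $\mathcal N=\operatorname{tr}F'(A)$ and $\mathcal N_j=\operatorname{tr}F'(A^{(j)})$. By interlacing,
$$|\mathcal N-\mathcal N_j|\le2,\qquad|\operatorname{tr}F(A)-\operatorname{tr}F(A^{(j)})|\le4/M .$$
For an integer $l\ge1$, integration by parts on the sphere gives
$$\mathbb E\big[\mathcal N_j^l\,\partial_j\operatorname{tr}F(A)\big]=-\mathbb E\big[\mathcal N_j^l\big(\operatorname{tr}F(A)-\operatorname{tr}F(A^{(j)})\big)\operatorname{div}\xi_j\big].$$
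The complement of $\Omega$ contributes less than any negative power of $n$ to either side. This follows from the Cauchy–Schwarz inequality, (6.4), and $\mathbb Ef(U)^2\le(1-q^2)^{-(d+1)}\le n^C$.

On $\Omega$ we have $|\operatorname{div}\xi_j|\prec\deg j$. Given the other points, $\deg j$ has mean $(n-1)p$. Summing over $j$ therefore gives
$$\mathbb E\Big[\mathbf 1_\Omega\sum_j\mathcal N_j^l\,\partial_j\operatorname{tr}F(A)\Big]\prec\Big(1+\frac{n^2p}M\Big)\mathbb E(\mathcal N+2)^l.\tag{6.6}$$

*Step 3: Positivity.* We work on $\Omega$. Let $v$ be a unit eigenvector with eigenvalue $\alpha\ge\mu/4$. For $j\in S$, (6.5) gives
$$\big|v^\top(\partial_jA)v-2\alpha v(j)^2\big|\prec|v(j)|\,(B|v|)(j).$$
The sum of the right-hand sides over $j\in S$ is at most $\|\mathbf 1_SB\|\prec n^{-\beta}$.

Moreover, $\alpha\mathbf 1_{S^c}v=\mathbf 1_{S^c}Bv$. Since $\|B_0\|_2\le n^\delta$,
$$\sum_mF'(\alpha_m)\|\mathbf 1_{S^c}\widehat v_m\|^2\le\frac{32}{\mu^2}\big(\|B_0\|_2^2+\|B-B_0\|^2\mathcal N\big)\le\frac{32n^{2\delta}}{\mu^2}+\frac{\mathcal N}2 .$$
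Now use $\partial_j\operatorname{tr}F(A)=\sum_mF'(\alpha_m)\,\widehat v_m^\top(\partial_jA)\widehat v_m$ and $(\mathcal N-2)_+\le\mathcal N_j\le\mathcal N+2$. We obtain
$$\begin{aligned}\sum_j\mathcal N_j^l\,\partial_j\operatorname{tr}F(A)&\ge\frac\mu2(\mathcal N-2)_+^l\Big(\frac{\mathcal N}2-\frac{32n^{2\delta}}{\mu^2}\Big)-o(\mu)(\mathcal N+2)^{l+1}\\&\ge c_l\,\mu\,\mathcal N^{l+1}-n^{3\delta}(\mathcal N+2)^l .\end{aligned}$$
Together with (6.6) and (4.5), this yields $\mathbb E\mathcal N^{l+1}\prec n^{C\kappa}\,\mathbb E(\mathcal N+2)^l$. By Hölder's inequality, $(\mathbb E\mathcal N^{l+1})^{1/(l+1)}\prec n^{C\kappa}$ for every fixed $l$.

Choose $\kappa$ with $C\kappa<\gamma/2$. Markov's inequality and a union bound over a grid of $O(M)$ values of $E$ finish the proof. ∎

### 6.3 Loss of the eigenspace

Suppose that an eigenvector overlaps with a harmonic. We add two points whose common entry is in resonance with its eigenvalue, and show that they receive more mass than exchangeability permits. The use of rare resonances is inspired by [AW13, ASW15].

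**Proof of Theorem 2.4(ii).** By Lemma 4.1(ii) and (4.3), we can choose $\kappa$ so small that $n^{1/2+\kappa}\le M\le n^{1-\kappa}$. With $\beta$ from Lemma 4.3, put
$$\eta=Mn^{-1-\beta},\qquad a=n^{-\beta/10}.$$
Then $1/M\le n^{-1/2+\kappa-\beta}\le\eta\le n^{-\kappa}$.

Let $Y$ be one of the functions $Y_{r,j}$, and let $y=(Y(X_i)/\sqrt n)_{i\le n}$. Let $\mathcal B$ be the event that the conclusions of Lemma 4.3 and of Proposition 6.1 with $\gamma=\beta/2$ hold, and that $|\langle y,\widehat v_j\rangle|\ge a$ for some $j$. We will show that
$$\mathbb P(\mathcal B)\prec n^{-\beta/5}.\tag{6.7}$$
A union bound over the $m_r$ harmonics then gives $\max_jo_r(\{j\})\le a^2$ with probability tending to one. This proves the claim with $c=\beta/10$.

*Step 1: An upper bound from exchangeability.* Add two independent points $X_{n+1}=x$ and $X_{n+2}=x(u)$. Define $A^+$ and $y^+$ for the enlarged sample, keeping the normalizations $1/n$ and $1/\sqrt n$. For $z=E+i\eta$, let $w^+=(z-A^+)^{-1}y^+$. By the spectral theorem,
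$$\int_{\mathbb R}\|w^+\|^2\,dE=\pi\|y^+\|^2/\eta\prec1/\eta .$$
Write $w^+_e$ for the restriction to a pair $e$. The sum of $\|w_e^+\|^2$ over heavy pairs is at most $\|w^+\|^2$ times the maximal degree. As in Lemma 4.3(d), this degree has expectation $\prec1$. For $e=\{n+1,n+2\}$, exchangeability therefore gives
$$\int_{\mathbb R}\mathbb E\big[\|w_e^+\|^2;\ e\text{ heavy}\big]\,dE\prec\frac1{n^2\eta}.\tag{6.8}$$

*Step 2: Typical positions of the new pair.* Condition on a sample $X_1,\dots,X_n$ in $\mathcal B$, and let $j$ be an index with $|\langle y,\widehat v_j\rangle|\ge a$. By (5.3), $j\in\mathcal W_r$. Fix $E$ with $|E-\alpha_j|\le\eta$, and put $G=(z-A)^{-1}$ and $w=Gy$. Then
$$\|w\|\prec\frac1\eta,\qquad|y^\top w|\ge\frac{a^2}{2\eta},\qquad\|G\|_2^2\prec n+\frac{n^{\beta/2}M}\eta\prec n^{1+3\beta/2}.\tag{6.9}$$
The second bound comes from the imaginary part, and the third from Proposition 6.1.

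Define $u_E\in(0,6q]$ by $f(u_E)=nE$, and let $\mathcal U=[u_E-n^{-\beta},u_E+n^{-\beta}]$. By Lemma 4.1(iii) and (4.3), $\varrho\ge cM/n^2$ on $\mathcal U$.

Write $b=b_h$, and let $\mathsf b(u)$ be the $n\times2$ matrix with columns $b(x)$ and $b(x(u))$. Its entries vary by factors $1+O(dn^{-\beta})$ on $\mathcal U$. Put
$$V=\big(b(x)+b(x(u_E))\big)^\top w,\qquad\bar V=\big(b(x)+b(x(u_E))\big)^\top|w| .$$
We claim that each of the following conditions on $(x,\omega)$ fails with probability $\prec n^{-\beta/2}$.

1. Neither $x$ nor $x(u_E)$ forms a heavy pair with one of $X_1,\dots,X_n$.
2. $\|\mathsf b(u_E)\|_2\le n^{-\kappa/4}$.
3. $\bar V\le n^{\beta/4}/(\sqrt n\,\eta)$.
4. $\sup_{u\in\mathcal U}\|G\mathsf b(u)\|_2\le1$.

Condition 1 follows from (4.4), and condition 2 from $\mathbb E_x\|b(x)\|^2\le T/n$. Condition 3 follows from $\mathbb E\bar V^2\prec1/(n\eta^2)$, which holds by Lemma 4.3(e).

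For condition 4, split $b=b_{f_0}+b_{h-f_0}$. By Lemma 4.3(e) and (6.9),
$$\mathbb E_x\|Gb(x)\|^2\prec n^{2\delta-1}\eta^{-2}+n^{-1-2\beta}\|G\|_2^2\prec n^{-\beta/2}.$$
Entrywise, $|\partial_ub(x(u))|\le Cd\,b(x(u))$. The second moment matrix of this derivative is thus dominated entrywise by $Cd^2\,\mathbb E_xbb^\top$, and has norm $\prec1/n$. Hence $\mathbb E\|G\partial_ub(x(u))\|^2\prec n^{3\beta/2}$, and the Cauchy–Schwarz inequality gives
$$\mathbb E\sup_{u\in\mathcal U}\big\|G\big(b(x(u))-b(x(u_E))\big)\big\|^2\prec|\mathcal U|^2n^{3\beta/2}\prec n^{-\beta/2}.$$
This proves the claim.

*Step 3: Coupling to the harmonic.* By the Funk–Hecke formula, $L_hY=\tilde\mu Y$, where $|\tilde\mu-\mu|\le n^{-3\kappa}$ by (4.4). The same formula gives $\mathbb E[Y(x)\mid x(u_E)]=m_r^{-1}Z_r(u_E)Y(x(u_E))$. Therefore
$$\mathbb E[VY(x)]=\big(1+Z_r(u_E)/m_r\big)\,\tilde\mu\,y^\top w/\sqrt n .$$
For fixed $r$, the normalized Gegenbauer polynomial $Z_r(u)/m_r$ tends to $u^{r-1}$ uniformly as $d\to\infty$. So the first factor is at least $1/2$.

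Since $|Y|\le\sqrt{m_r}$, (6.9) yields $\mathbb E|V|\succ a^2/(\sqrt n\,\eta)$. Also $\mathbb E|V|^2\prec1/(n\eta^2)$. By the Paley–Zygmund inequality,
$$|V|\succ\frac{a^2}{\sqrt n\,\eta}\tag{6.10}$$
with probability $\succ a^4=n^{-2\beta/5}$. As $2/5<1/2$, conditions 1–4 and (6.10) hold simultaneously with probability $\succ a^4$.

*Step 4: Tuning the resonance.* Fix such a pair $(x,\omega)$. For $u\in\mathcal U$, the pair $e$ is heavy, and by condition 1 the off-diagonal block of $A^+$ equals $\mathsf b(u)$. The Schur complement formula gives
$$\mathcal M(u)\,w_e^+=y_e^++\mathsf b(u)^\top w,\qquad\mathcal M(u)=z-\frac{f(u)}n\mathsf J-\mathsf b(u)^\top G\,\mathsf b(u).\tag{6.11}$$
The matrix $\mathcal M$ is complex symmetric. By conditions 2 and 4, its Lipschitz constant on $\mathcal U$ is $\prec1$, and
$$\|\mathsf b^\top G\mathsf b\|\le2n^{-\kappa/4},\qquad\|\operatorname{Im}\mathcal M\|=\eta\,\|\mathrm{Id}+\mathsf b^\top G^*G\mathsf b\|\le2\eta .$$

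At $u=u_E\pm n^{-\beta}/2$, the quantity $E-f(u)/n$ takes opposite signs, with modulus at least $c\mu n^{-\beta}\gg n^{-\kappa/4}$. So the smaller eigenvalue of $\operatorname{Re}\mathcal M$ vanishes at some $u^*$ in between. The corresponding real unit null vector $\zeta$ can be chosen at distance $\prec n^{-\kappa/4}$ from $(1,1)^\top/\sqrt2$.

Let $|u-u^*|\le\eta$. Then $u\in\mathcal U$ and $\|\mathcal M(u)\zeta\|\prec\eta$. By condition 3,
$$\Big|\zeta^\top\big(y_e^++\mathsf b(u)^\top w\big)-\frac V{\sqrt2}\Big|\prec n^{-1/2}+n^{-\beta}\bar V\prec\frac{n^{-3\beta/4}}{\sqrt n\,\eta}.$$
This error is negligible compared with (6.10). Multiplying (6.11) by $\zeta^\top$, we obtain
$$\|w_e^+\|\succ\frac{a^2}{\sqrt n\,\eta^2}\qquad\text{for }|u-u^*|\le\eta .$$

*Step 5: Conclusion.* Integrate the square of this bound over $u$, then over $(x,\omega)$, then over $|E-\alpha_j|\le\eta$, and finally over $\mathcal B$. Comparison with (6.8) gives
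$$\frac{a^4}{n\eta^4}\cdot\frac{\eta M}{n^2}\cdot a^4\cdot\eta\cdot\mathbb P(\mathcal B)\prec\frac1{n^2\eta}.$$
Hence $\mathbb P(\mathcal B)\prec n\eta/(Ma^8)=n^{-\beta/5}$, which is (6.7). ∎

## 7 Remaining proofs

**Proof of Lemma 2.1** (Heat kernel asymptotics). Fix $u$ and put
$$\Lambda(\omega)=-\tfrac12\log(1-2ue^{-\omega}+e^{-2\omega})=\sum_{m\ge1}\frac{\cos(m\arccos u)}m e^{-m\omega},\qquad\Phi(\omega)=\frac{(\omega-\tau)^2}{4\tau}+\Lambda(\omega).$$
For $\operatorname{Re}\omega\ge\tau-1$ and $\tau\ge4$, the series gives
$$\max(|\Lambda'|,|\Lambda''|)\le\frac{eq}{(1-eq)^2}\le\frac1{4\tau},\qquad|\Lambda'''|\le Cq .$$
Thus $\Phi$ has a unique minimizer $w$ on $[\tau-1,\tau+1]$, and it is interior. The critical point equation is $w/\tau=\sinh w/(\cosh w-u)$. Hence
$$\varphi'(u)=\partial_u\Lambda(w)=\frac1{2(\cosh w-u)}=\frac w{2\tau\sinh w}\asymp q .$$
Since $\partial_u\Phi'<0$, the point $w$ increases with $u$, so $\varphi'$ decreases. For $u=q$ we have $w=\tau$, which gives the two identities at $q$. Finally, $|w-\tau|=2\tau|\Lambda'(w)|\le C\tau q$, which gives the assertion for $q\to0$.

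The Poisson kernel of the ball has the expansion
$$\sum_{s\ge1}e^{-(s-1)\omega}Z_s(u)=(1-e^{-2\omega})e^{(d+1)\Lambda(\omega)}.$$
With $\omega=w+iy$, a Gaussian integral shows that
$$\mu_s=\sqrt{\frac d{4\pi\tau}}\int_{\mathbb R}\exp\Big(\frac{d(\omega-\tau+\tau/d)^2}{4\tau}-(s-1)\omega\Big)dy .$$
We sum over $s$ and differentiate in $u$, keeping the contour fixed. This gives
$$f^{(k)}(u)=c_kq^k\sqrt{\frac d{4\pi\tau}}\int_{\mathbb R}a_k(\omega)e^{d\Phi(\omega)}\,dy,$$
where $c_0=1$, $c_1=d+1$, $c_2=(d+1)(d+3)$, and
$$a_k(\omega)=e^{(\omega-\tau)/2+\tau/(4d)}(1-e^{-2\omega})\,e^{\Lambda(\omega)}\big(\partial_u\Lambda(\omega)/q\big)^k .$$
On the contour, $a_k$ and $a_k'$ are bounded, and $a_k(w)\asymp1$ is positive.

Substitute $y=x\sqrt{\tau/d}$. Then $d(\Phi(\omega)-\Phi(w))$ has real part at most $-x^2/8$, and it equals $-\tau\Phi''(w)x^2/2+O(|x|^3/\sqrt d)$. Here $\tau\Phi''(w)\in[\frac14,\frac34]$. Since $\tau/d\to0$, we obtain uniformly
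$$f^{(k)}(u)=c_kq^ke^{d\varphi(u)}\Big(\frac{a_k(w)}{\sqrt{2\tau\Phi''(w)}}+o(1)\Big).\qquad∎$$

**Proof of Corollary 3.1(i)** (The coordinate functions). Here $\sigma\le1$. The function $g=f-1-qZ_2$ satisfies $\|L_g\|\le q^2$ and
$$\mathbb Eg(U)^2\le\sum_{l\ge2}\binom{d+l}lq^{2l}\le C\sigma^4 .$$
Let $u_*=\min(1,\sqrt{20\log n/d})$. By (4.1), $\mathbb P(|U|>u_*)\le2n^{-10}$.

By Lemma 2.1 and $\varphi(u)\le2q|u|$, the oscillation of $g$ on $[-u_*,u_*]$ is at most $Cdqu_*e^{2dqu_*}\le\sigma n^{o(1)}$. By the second moment bound, $|g|\le C\sigma^2$ at some point of this interval. Hence $\tilde g=g\mathbf 1_{[-u_*,u_*]}$ satisfies
$$\Delta(\tilde g)\le q^2+C\sigma\sqrt{\log n/n}=o(q).$$
By Lemma 4.2, with probability tending to one, $K$ equals $\mathbf Y_1\mathbf Y_1^\top+q\mathbf Y_2\mathbf Y_2^\top$ up to a multiple of the identity and an error of norm $o(q)$.

Since $n/d\to\infty$, covariance estimation for sub-Gaussian vectors gives $\|\mathbf Y_2^\top\mathbf Y_2-\mathrm{Id}\|\to0$ in probability. Also $\|\mathbf Y_1\|=1$ and $\mathbb E\|\mathbf Y_2^\top\mathbf Y_1\|^2=(d+1)/n\to0$. At a further cost $o(q)$, we may therefore replace $\mathbf Y_2$ by a matrix at distance $o(1)$ whose columns are orthonormal and orthogonal to $\mathbf Y_1$. The claim follows from the Davis–Kahan inequality. ∎
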